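# How far can FSAI for symmetric singular M-matrices be improved on a fixed pattern?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bick and Nabben showed that the factorized sparse approximate inverse (FSAI) of a singular irreducible M-matrix is well defined once one off-diagonal position of the last row and column is left out of the pattern. For symmetric matrices of this kind and of order $n$, we determine how much the effective condition number can be reduced, in the worst case, if the triangular factor keeps its pattern but its entries are chosen freely. For perfect elimination patterns, such as bands, the gain is $O(\log^2 n)$, and a band example attains this order. For every other pattern the gain is unbounded, even for Jacobi preconditioning. The upper bound rests on a structural result: for a graph Laplacian and a perfect elimination pattern, FSAI is spectrally equivalent, with absolute constants, to the inverse of the Laplacian plus a non-negative diagonal matrix.

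**AMS:** 65F08, 65F50, 15B48, 60J10

## 1 Introduction

Let a consistent linear system
$$Ax=b,\qquad A\in\mathbb R^{n\times n},$$
be given, where $A$ is a symmetric singular irreducible M-matrix, for instance the Laplacian of a connected weighted graph. For a symmetric positive definite preconditioner $X$, the matrix $XA$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. The standard bound for the conjugate gradient method depends on the effective condition number $\kappa(XA)=\lambda_n/\lambda_2$.

The FSAI method of Kolotilina and Yeremin [9] computes a preconditioner $H=G^TG$ in which $G$ has a prescribed lower triangular pattern $S$. Bick and Nabben [3] extended it to singular irreducible M-matrices, symmetric or not. Under a mild restriction on the pattern, they proved that the factors are non-negative and non-singular and that the preconditioned matrix is a singular M-matrix with positive diagonal. They did not estimate its condition number.

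Two questions remain. Can other entries on the same pattern do much better? Can a larger pattern be much worse than a smaller one? The second question is delicate because comparison theorems based on entrywise inequalities do not carry over directly to singular matrices, see [14].

For positive definite matrices, FSAI minimizes the ratio of the arithmetic and geometric means of the preconditioned eigenvalues [8]. Near-optimality in the spectral condition number is known for diagonal and block diagonal patterns [16, 5]. Optimal preconditioners with other patterns were computed by Greenbaum and Rodrigue [7]. Recently Brarda et al. [4] tuned the entries of an inverse factor by spectral optimization, and on their positive definite problems they obtained iteration counts close to those of FSAI. We know of no earlier sharp bound on the possible gain for M-matrices and overlapping row patterns.

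In this note we study
$$r(S)=\sup_{A,Z}\frac{\kappa(HA)}{\kappa(Z^TZA)}.$$
Here $A$ runs over the symmetric singular irreducible M-matrices, $H$ is the FSAI preconditioner of $A$, and $Z$ runs over the non-singular matrices with pattern contained in $S$. Call $S$ *filled* if $(i,j),(i,k)\in S$ and $j<k$ imply $(k,j)\in S$. This says that $n,\dots,1$ is a perfect elimination ordering of the pattern. For patterns whose last row is not full, we prove the following.

- If $S$ is filled, then $r(S)=O(\log^2n)$, however long its rows are (Theorem 4.6).
- For every $n$ divisible by 4, a band pattern has $r(S)\ge c\log^2n$ with an absolute constant $c>0$ (Theorem 5.1).
- If $S$ is not filled, then $r(S)=\infty$ (Theorem 4.7).

We also answer the second question for every fixed graph of $A$. Either passing from any subpattern to $S$ decreases no eigenvalue by more than an absolute constant factor, or FSAI with pattern $S$ can be arbitrarily worse than Jacobi. A combinatorial condition decides which case occurs. The constants are not optimized, and Example 2 shows that this comparison needs symmetry.

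Section 2 collects facts on M-matrices and random walks. Section 3 expresses FSAI as a sum over walks. The main results are in Section 4, and Section 5 contains the examples that limit them.

## 2 Singular M-matrices and random walks

We write $\le$ for the entrywise order, $\preceq$ for the semidefinite order, and $A[J]$ for a principal submatrix. Note that $X\preceq cX'$ implies $\lambda_k(XA)\le c\lambda_k(X'A)$ for all $k$.

**Theorem 2.1** ([2, Chapter 6]). *A singular irreducible M-matrix has rank $n-1$ and a positive null vector. Its proper principal submatrices are non-singular M-matrices.*

A positive diagonal congruence of $A$ rescales the factors without changing their patterns or the preconditioned spectra. So we may assume that $A\mathbf 1=0$, that is, $A$ is the Laplacian of a connected graph $\Gamma$ with edge weights $-a_{ij}$. Except in explicit examples we also assume $\operatorname{tr}A=1$. Put
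$$\Delta=\operatorname{diag}(A),\qquad P=I-\Delta^{-1}A,\qquad \mu=\Delta\mathbf 1 .$$

A *walk* $\omega=(x_0,\dots,x_T)$, $T\ge0$, is a sequence of successively adjacent vertices of $\Gamma$. Its weight is $p(\omega)=\prod_{t<T}P_{x_tx_{t+1}}$, and $[a,b]$ denotes the subwalk $(x_a,\dots,x_b)$. We use $\mathbb P_x$ and $\mathbb E_x$ for the random walk with transition matrix $P$ started at $x$. Since $A$ is symmetric, a finite walk and its reversal are equally likely when the start is drawn from $\mu$.

For disjoint non-empty vertex sets $V,V'$, a *passage* is a subwalk from $V$ to $V'$ whose interior avoids both sets.

**Theorem 2.2.** *For any start, the long-run number of passages per unit time is almost surely*
$$\min\{h^TAh:\ h=0\text{ on }V,\ h=1\text{ on }V'\}.$$

Indeed, by the ergodic theorem this rate is $\sum_{x\in V}\mu_x\,\mathbb P_x(\text{the walk reaches }V'\text{ before returning to }V)$. That is the effective conductance between the two sets, and the formula is Dirichlet's principle [12, Chapter 2].

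## 3 FSAI preconditioning

A *pattern* is a set $S\subseteq\{(i,j):i\ge j\}$ that contains the diagonal. Put $J_i=\{j:(i,j)\in S\}$. We always assume $J_n\neq\{1,\dots,n\}$. This is the restriction of [3], where $(n,n-1)$ is omitted and it is noted that any other off-diagonal position of the last row serves as well.

The upper factor is given the transposed pattern. Row $i$ of the FSAI factor $L_G$ is then the row of $A[J_i]^{-1}$ with index $i$, padded with zeros, and
$$D=\operatorname{diag}(L_GAL_G^T),\qquad D_{ii}=(A[J_i]^{-1})_{ii},\qquad H=L_G^TD^{-1}L_G .$$
By [3], the matrix $B=D^{-1/2}L_GAL_G^TD^{-1/2}$, which is similar to $HA$, is a singular M-matrix with unit diagonal. Thus $I-B\ge0$ has spectral radius one, and
$$1\le\lambda_n(HA)\le2. \tag{3.1}$$
These properties do not protect $\lambda_2$.

**Example 1.** Let $A$ be the Laplacian of the path $1,2,3,4$ with edge weights $1,\varepsilon,\varepsilon$. Take $J_3=\{1,2,3\}$ and $J_i=\{i\}$ otherwise. Then $B$ consists of two $2\times2$ blocks, with eigenvalues $1\pm(1+\varepsilon)^{-1/2}$ and $0,2$. So $\kappa(HA)\sim4/\varepsilon$ as $\varepsilon\to0$, whereas $\kappa(\Delta^{-1}A)\to4+2\sqrt2$.

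To explain this, call a walk *kept* if all its vertices lie in $J_i$, where $i$ is its largest vertex.

**Lemma 3.1.** *The entry $(H\Delta)_{xy}$ is the sum of $p(\omega)$ over the kept walks from $x$ to $y$. The same holds for a Laplacian plus a non-negative diagonal matrix, with $H,\Delta,P$ formed from that sum.*

*Proof.* Pad all inverses with zeros. The block inverse formula gives
$$H=\sum_i\big(A[J_i]^{-1}-A[J_i\setminus\{i\}]^{-1}\big).$$
By the Neumann series, $A[J]^{-1}\Delta$ sums the weights of the walks inside $J$. So the $i$th term accounts for the walks inside $J_i$ that visit $i$. ∎

**Definition 3.2.** The pattern $S$ is *hereditary on $\Gamma$* if every subwalk of a kept walk is kept.

A filled pattern is hereditary on every graph. Conversely, if $j<k$ lie in $J_i$ and $j\notin J_k$, then $(j,k,i)$ is kept and $(j,k)$ is not. So on the complete graph only filled patterns are hereditary.

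Of the three kinds of pattern tested in [3], the diagonal and the band are filled. The pattern of $A$ is hereditary if $\Gamma$ has no induced $K_4$ minus an edge, since every connected set of neighbours of a vertex is then a clique. This covers the five-point stencil in any ordering. The pattern of the nine-point stencil in row-wise ordering is not hereditary, as the walk south-east, south, west, centre shows.

For the rest of this section let $S$ be hereditary on $\Gamma$. An *obstruction* is a subwalk that is not kept although all its proper subwalks are.

**Lemma 3.3.** *The largest vertex $i$ of an obstruction occurs exactly once, at an end. The vertex at the other end is not in $J_i$.*

*Proof.* Let the obstruction be $[a,b]$. If $i$ occurred in both $[a,b-1]$ and $[a+1,b]$, both would lie in $J_i$, and $[a,b]$ would be kept. The one that contains $i$ lies in $J_i$, so the remaining end does not. ∎

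An obstruction has type *down* if its largest vertex comes first, and type *up* otherwise. Reversal exchanges the types. Obstructions in a walk are never nested, so their starting times and their ending times put them in the same order. We call obstructions *disjoint* if they share no step.

Let $\varphi(s)$ be the least $t$ for which $[s,t]$ is not kept, with $\varphi(s)=\infty$ if there is none. It is the end of the first obstruction starting at or after $s$. The function $\varphi$ is non-decreasing, and $[s,T]$ contains $k$ disjoint obstructions exactly when the iterate $\varphi^k(s)$ is at most $T$.

With $M=H\Delta$, Lemma 3.1 reads
$$(Mf)(x)=\mathbb E_x\sum_{t<\varphi(0)}f(x_t). \tag{3.2}$$
In particular $\mathbb E_x\varphi(0)\le\|M\|_\infty$. In the product $M(I-P)$ every kept walk of positive length cancels, so
$$HA=I-R,\qquad R_{xy}=\mathbb P_x(x_{\varphi(0)}=y). \tag{3.3}$$

Finally, define
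$$w=H^{-1}\mathbf 1,\qquad W=\operatorname{diag}(w).$$
Then $w^T(I-R)=\mathbf 1^TA=0$. Since $I-R$ has rank $n-1$, the vector $w$ is a multiple of the unique stationary distribution of $R$. From $Hw=\mathbf 1$ and $H\ge0$ we get
$$w\ge0,\qquad w^TR=w^T,\qquad \sum_xw_x\,\mathbb E_x\varphi(0)=w^TH\Delta\mathbf 1=1. \tag{3.4}$$

## 4 Main results

We first show that a reversible walk rarely produces long runs of obstructions of one type. As in the crossing estimates of Lyons and Zheng [13], we read the walk both forwards and backwards.

A finite walk is a *valley* if no up obstruction in it precedes a down obstruction. The reversal of a valley is a valley. The *order* of a walk is the largest number of disjoint obstructions in it.

**Lemma 4.1.** *Let $S$ be hereditary on $\Gamma$, let $k_1,\dots,k_N\ge0$ be integers, and put $L=\sum_i(k_i+1)$. Start the random walk from $\mu$. The probability that some initial segment is a concatenation of valleys of orders $k_1,\dots,k_N$ is at most*
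$$(1+L\|M\|_\infty)\prod_{i=1}^N\Big(\frac43\Big)^3\Big(\frac78\Big)^{(k_i-2)_+/2}.$$

*Proof.* For each vertex $x$ choose a *rare type*, namely one that the first obstruction has with $\mathbb P_x$-probability at most $1/2$.

The *previous type* at time $s$ is that of the last obstruction ending by time $s$. The *next type* is that of the first obstruction starting at or after $s$. Call $s$ *steady* if both exist and agree. Call $s$ *marked* if the previous type exists and is the rare type of $x_s$. A steady time is marked either in the walk or, at the corresponding position, in its reversal.

We perform *trials* at times $s_1,s_2,\dots$, where $s_1$ is the first marked time and $s_{j+1}$ is the first marked time at or after $\varphi(s_j)$. Trial $j$ is completed at time $\varphi(s_j)$. It *fails* if $s_j$ is not steady. The $s_j$ are stopping times, so each trial fails with conditional probability at least $1/2$.

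Put $g=\lceil\frac12\sum_i(k_i-2)_+\rceil$. Let $\mathcal E$ be the property that $g$ trials are completed and at most $3N$ of the first $g$ fail. Each trial multiplies the expectation of $(3/4)^{\#\text{failures}}$ by at most $7/8$. Hence, for the infinite walk,
$$\mathbb P(\mathcal E)\le(4/3)^{3N}(7/8)^g. \tag{4.1}$$

Now let $\omega$ be a concatenation as in the statement. We claim that $\omega$ or its reversal has property $\mathcal E$. We use the following observation.

> Choose times in one valley so that the valley contains an obstruction before the first, between any two, and after the last. Then at most one of these times is not steady.

This holds because the obstructions defining their previous and next types lie in the valley, where the type changes at most once.

Apply the observation to the completed trials that start in one valley, leaving out the first and the last. At most three trials per valley fail. This is true in $\omega$ and in its reversal.

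Next, for a valley of order $k$ starting at time $a$, apply the observation to $\varphi(a),\dots,\varphi^{k-1}(a)$. Altogether we obtain at least $\sum_i(k_i-2)_+$ steady times, separated from each other and from both ends of $\omega$ by obstructions. At least $g$ of them are marked in one of the two directions. In that direction, induction shows that $s_j$ is no later than the $j$th of these times. So $g$ trials are completed, which proves the claim.

The case in which $\omega$ has property $\mathcal E$ is covered by (4.1). For the other case, note that $\omega$ has order less than $L$, since at most $N-1$ disjoint obstructions straddle a junction. By reversibility, this case has probability at most
$$\sum_{T\ge0}\mathbb P\big([0,T]\text{ has property }\mathcal E\text{ and order less than }L\big).$$
Let $\theta$ be the completion time of trial $g$, with $\theta=0$ if $g=0$. Every $T$ counted here satisfies $\theta\le T<\varphi^L(\theta)$. By the strong Markov property, the sum is at most $\mathbb P(\mathcal E)\,L\|M\|_\infty$. ∎

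The next proof uses an alternating expansion over overlapping minimal forbidden words. Such expansions go back to Goulden and Jackson [6] and Anick [1]. Passing to the spectral radius removes the factor $\|M\|_\infty$.

**Lemma 4.2.** *Let $S$ be hereditary on $\Gamma$. Let $\sigma\le\varphi(0)$ be a stopping time, possibly using independent coin tosses, and put $(Yf)(x)=\mathbb E_x\sum_{t<\sigma}f(x_t)$. Then $\rho(YM^{-1})\le83$.*

*Proof.* Define non-decreasing stopping times by $t_0=0$, $t_1=\sigma$ and $t_{m+2}=\varphi(t_m)$. The event $C_m=\{t_0<t_1<\dots<t_{m+1}\}$ is decided at time $t_m$. On $C_m$ the walk $[0,t_m]$ has order $\lfloor m/2\rfloor$. We show that it is a valley.

Let $[a,b]$ and $[a',b']$ be consecutive obstructions in it, and suppose $b\le a'$. Let $j$ be the largest index with $t_j\le a$. Then
$$a<t_{j+1}\le t_{j+2}=\varphi(t_j)\le b\le a'.$$
Since $\varphi(s)=b'$ for $a<s\le a'$, we get $t_{j+3}=t_{j+4}=b'\le t_m$. This contradicts $C_m$.

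So $a<a'<b<b'$. If the first obstruction were up and the second down, Lemma 3.3 would give both $x_b>x_{a'}$ and $x_{a'}>x_b$. Thus $[0,t_m]$ is a valley. The same overlap shows that the largest vertices decrease strictly along the down obstructions and increase strictly along the up obstructions. Hence there are at most $2n$ obstructions, and $C_m$ is empty for $m>4n+1$.

For half-open time intervals we have the telescoping identity
$$1_{[0,\sigma)}=\sum_m(-1)^m\,1_{C_m}\,1_{[t_m,t_{m+2})}.$$
With $(K_m)_{xy}=\mathbb P_x(C_m,\ x_{t_m}=y)$, the strong Markov property and (3.2) give $Y=\sum_m(-1)^mK_mM$. So $|YM^{-1}|\le K:=\sum_mK_m$.

Repeat the construction $N$ times, each time starting where the last one ended and using fresh coins. Then $\mu^TK_{m_1}\cdots K_{m_N}\mathbf 1$ is the probability of obtaining $C_{m_1},\dots,C_{m_N}$ in turn. Lemma 4.1 bounds it, with $k_i=\lfloor m_i/2\rfloor$ and $L\le(2n+1)N$. Moreover,
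$$\sum_{m\ge0}\Big(\frac43\Big)^3\Big(\frac78\Big)^{(\lfloor m/2\rfloor-2)_+/2}=\frac{128}{27}\Big(2+\frac1{1-\sqrt{7/8}}\Big)<83 .$$
Therefore $\mu^TK^N\mathbf 1\le(1+(2n+1)N\|M\|_\infty)\,83^N$. Since $\mu>0$, letting $N\to\infty$ gives $\rho(YM^{-1})\le\rho(K)\le83$. ∎

We can now identify the FSAI preconditioner up to absolute constants.

**Theorem 4.3.** *Let $A$ be the Laplacian of a connected weighted graph $\Gamma$, and let $S$ be hereditary on $\Gamma$. Then $W=\operatorname{diag}(H^{-1}\mathbf 1)$ is non-negative and*
$$\tfrac13(A+W)\preceq H^{-1}\preceq166\,(A+W).$$

*Proof.* By (3.4), $W\ge0$. The matrix $HW$ is stochastic, so $W\preceq H^{-1}$. By (3.1), $A\preceq2H^{-1}$. This proves the left inequality.

Let $\tilde H$ be the FSAI preconditioner of $A+W$ with pattern $S$. At each time $t\ge0$, kill the walk with probability $w_{x_t}/(\mu_{x_t}+w_{x_t})$, and let $\tau$ be the killing time. By Lemma 3.1, $\tilde H\Delta$ is the matrix $Y$ of Lemma 4.2 for $\sigma=\min(\tau,\varphi(0))$. As $YM^{-1}=\tilde HH^{-1}$, we obtain $\tilde H\preceq83H$.

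The cancellation behind (3.3) gives $\tilde H(A+W)=I-\tilde R$, where $\tilde R\ge0$ has row sums $1-\eta(x)$ with $\eta(x)=\mathbb P_x(\tau<\varphi(0))$. Put $\ell=\Delta^{-1}w\ge0$. Applying this identity to $\mathbf 1$ gives $Y\ell=\eta$, while $M\ell=\mathbf 1$.

Let the walk continue after time $\tau$. Since $\varphi(0)\le\varphi(\tau)$,
$$1=(M\ell)(x)\le(Y\ell)(x)+\mathbb E_x\Big[1_{\{\tau<\varphi(0)\}}\sum_{\tau\le t<\varphi(\tau)}\ell(x_t)\Big]=2\eta(x).$$
So $\rho(\tilde R)\le1/2$, and $(A+W)^{-1}\preceq2\tilde H\preceq166H$. ∎

A comparison theorem follows at once. The smaller pattern need not be hereditary.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, let $H'$ be the FSAI preconditioner for any pattern $S'\subseteq S$. Then*
$$H'\preceq498\,H,\qquad \Delta^{-1}\preceq83\,H,\qquad \kappa(HA)\le166\,\kappa(\Delta^{-1}A).$$

*Proof.* Lemma 3.1 gives $0\le H'\le H$, so $\rho(H'W)\le1$. With (3.1) for $H'$, we get $A+W\preceq3H'^{-1}$. Now apply Theorem 4.3. The second inequality is Lemma 4.2 with $\sigma=1$. The third follows from the second and (3.1). ∎

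To compare FSAI with an arbitrary factor, it remains to control $W$. We adapt the truncation proof of Maz'ya's capacitary inequality [15].

**Lemma 4.5.** *Let $S$ be hereditary on $\Gamma$. For every $u\in\mathbb R^n$,*
$$\sum_xw_x\,\mathbb E_x\Big[u(x_{\varphi(0)})^2\,1_{\{u(x_t)=0\text{ for some }t<\varphi(0)\}}\Big]\le12\,u^TAu .$$

*Proof.* Put $V=\{u=0\}$ and $V_j=\{|u|\ge2^j\}$ for $j\in\mathbb Z$. Let
$$\beta_j=\sum_xw_x\,\mathbb P_x\big([0,\varphi(0)]\text{ visits }V\text{ and ends in }V_j\big).$$
Since $u^2\le3\sum_j4^j1_{V_j}$, the left side is at most $3\sum_j4^j\beta_j$.

Start the walk from $w/\|w\|_1$ and cut it at the times $\varphi^k(0)$. By (3.4) and the uniqueness of the stationary distribution of $R$, the pieces form a stationary ergodic sequence with mean length $1/\|w\|_1$. So $\beta_j$ is the long-run number, per unit time, of pieces that visit $V$ and end in $V_j$.

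Each such piece contains a passage from $V$ to $V_j$. Theorem 2.2 gives $\beta_j\le h_j^TAh_j$ for $h_j=\min\{1,(2^{1-j}|u|-1)_+\}$. This is trivial if $V$ or $V_j$ is empty.

For all vertices $x,y$ we have $\sum_j2^{j-1}|h_j(x)-h_j(y)|\le|u(x)-u(y)|$. Squaring and summing over the weighted edges yields $\sum_j4^{j-1}h_j^TAh_j\le u^TAu$. ∎

The logarithms enter through a dyadic decomposition, as in the Rademacher–Menshov inequality.

**Theorem 4.6.** *Let $A$ be a symmetric singular irreducible M-matrix, let $S$ be filled, and put $q=1+\lceil\log_2n\rceil$. Every non-singular $Z$ with pattern contained in $S$ satisfies*
$$Z^TZ\preceq166\,(1+24q^2)\,\lambda_n(Z^TZA)\,H .$$
*Hence $r(S)\le332(1+24q^2)$. For a band with $b$ subdiagonals one may take $q=1+\lceil\log_2(b+1)\rceil$.*

*Proof.* We use the elimination forest [11], in which the parent of $k$ is the largest element of $J_k\setminus\{k\}$, if there is one. Let $\mathcal T_i$ consist of $i$ and its descendants. Since $S$ is filled, $J_k\setminus\{k\}$ is contained in $J_{\operatorname{parent}(k)}$. Following parents, we see that:

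1. if $i\in J_k$, then $k\in\mathcal T_i$;
2. if $j<i$, $j\notin J_i$ and $j\in J_k$, then $k\notin\mathcal T_i$.

List the row indices in depth-first order, so that each $\mathcal T_i$ is an interval. Consider the dyadic intervals $I$ of this list, of lengths $1,2,\dots,2^{q-1}$. Each index lies in $q$ of them. Each $\mathcal T_i$, and each complement of a $\mathcal T_i$, is a disjoint union of at most $2q$ of them.

Scale $Z$ so that $\lambda_n(Z^TZA)=1$, and let $z_k^T$ be its rows. For $\alpha\in\mathbb R^n$ put $f=Z^T\alpha$ and $f_I=\sum_{k\in I}\alpha_kz_k$. Then
$$f^TAf\le\|\alpha\|^2,\qquad \sum_If_I^TAf_I\le q\|\alpha\|^2 .$$

Consider the obstruction that ends at time $\varphi(0)$. Let $y$ be its last vertex, $y'$ its first, and $i=\max(y,y')$. By Lemma 3.3 and the two facts above, either $\mathcal T_i$ or its complement contains every $k$ with $z_k(y)\ne0$ and no $k$ with $z_k(y')\ne0$. So $f(y)$ is a sum of at most $2q$ values $f_I(y)$ for which $f_I(y')=0$. By the Cauchy–Schwarz inequality,
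$$f(x_{\varphi(0)})^2\le2q\sum_If_I(x_{\varphi(0)})^2\,1_{\{f_I(x_t)=0\text{ for some }t<\varphi(0)\}} .$$

Apply $\sum_xw_x\mathbb E_x$. The left side becomes $f^TWf$, because $w^TR=w^T$. Lemma 4.5 then gives $f^TWf\le24q^2\|\alpha\|^2$. By Theorem 4.3,
$$\alpha^TZH^{-1}Z^T\alpha\le166(1+24q^2)\|\alpha\|^2,$$
which is the asserted inequality. The bound on $r(S)$ follows from (3.1).

For a band, use the natural order and the set $\{k:y\in J_k\}$. It is an interval of length at most $b+1$, and none of its elements $k$ has $y'\in J_k$. ∎

The assumptions on the pattern in Corollary 4.4 and Theorem 4.6 cannot be weakened.

**Theorem 4.7.** *Let $\Gamma$ be a connected graph on which $S$ is not hereditary. There are Laplacians $A_\varepsilon$ with graph $\Gamma$ for which, as $\varepsilon\to0$, the Jacobi condition number stays bounded and the FSAI condition number tends to infinity. In particular, $r(S)=\infty$ whenever $S$ is not filled.*

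*Proof.* Deleting end vertices one at a time, and reversing if necessary, we find a kept walk that is no longer kept when its last vertex $i$ is removed. Let $\Omega$ be the vertex set of the shortened walk. Then $\Omega$ is connected and adjacent to $i$, and
$$|\Omega|\ge2,\qquad i>\max\Omega,\qquad \Omega\subseteq J_i,\qquad \Omega\not\subseteq J_k\ \text{ for all }k\in\Omega .$$
Give weight $1$ to the edges inside $\Omega$, weight $\varepsilon$ to those between $\Omega$ and $i$, and weight $\varepsilon^3$ to all others. Write $A=A_\varepsilon$. Implied constants below do not depend on $\varepsilon$.

As $\varepsilon\to0$, the matrix $P$ converges to a stochastic matrix whose only closed communicating class is $\Omega$. The eigenvalue one of this limit is simple, so $\kappa(\Delta^{-1}A)$ stays bounded.

Let $g_j^T$ be row $j$ of $L_G$, scaled so that $g_j(j)=1$, and put $\gamma_j=g_j^TAg_j$. Then $B_{jk}=g_j^TAg_k/\sqrt{\gamma_j\gamma_k}$. The vector $g_j$ is the unique minimizer of $f^TAf$ among vectors supported in $J_j$ with $f(j)=1$. Truncation therefore shows $0\le g_j\le\mathbf 1$. The entries of $Ag_j$ sum to zero, and the only positive one is $\gamma_j$, so $\|Ag_j\|_1=2\gamma_j$.

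For $j\notin\Omega$ we have $\gamma_j=O(\varepsilon^3)$. To see this, test with the $j$th unit vector if $j\ne i$, and with the indicator of $\Omega\cup\{i\}$ if $j=i$. For $k\in\Omega$, the vector $g_k$ vanishes somewhere in $\Omega$, so $1/n\le\gamma_k\le n$. Hence
$$|B_{jk}|\le2\sqrt{\gamma_j/\gamma_k}=O(\varepsilon^{3/2})\qquad(j\notin\Omega,\ k\in\Omega). \tag{4.2}$$

The smallest eigenvalue of $B[\Omega]$ is the minimum of $f^TAf/\sum_k\gamma_kc_k^2$ over $f=\sum_{k\in\Omega}c_kg_k\ne0$. The map $c\mapsto f|_\Omega$ is unit triangular with entries in $[0,1]$, so it and its inverse are bounded. Also $f(i)=0$, and $\Omega\cup\{i\}$ is connected by edges of weight at least $\varepsilon$. So the quotient is at least a constant times $\varepsilon$. The choice $f|_\Omega=\mathbf 1$ shows that the minimum is $\Theta(\varepsilon)$.

Since $B$ is singular, (4.2) and Weyl's inequality show that one of the two diagonal blocks has an eigenvalue $O(\varepsilon^{3/2})$. For small $\varepsilon$ this block is not $B[\Omega]$. So both blocks have an eigenvalue $O(\varepsilon)$, and Weyl's inequality gives $\lambda_2(B)=O(\varepsilon)$. By (3.1), $\kappa(HA)\to\infty$.

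For the last assertion, take $\Gamma$ complete and $Z=\Delta^{-1/2}$. ∎

## 5 Examples

We first show that the order $\log^2n$ in Theorem 4.6 is attained. The construction uses the classical fact that triangular truncation of a Hilbert-type matrix increases its norm by a logarithmic factor [10].

**Theorem 5.1.** *Let $n=2m$ with $m$ even, and let $S$ be the band with $m-1$ subdiagonals. Then $r(S)\ge(\ln n)^2/1411$.*

*Proof.* Let $y\in\mathbb R^m$ have entries $1$ in its first half and $-1$ in its second half. Put
$$e=\frac{\mathbf 1}{\sqrt n},\qquad s=\frac1{\sqrt n}\begin{bmatrix}y\\y\end{bmatrix},\qquad h=\sum_{j=1}^m\frac1{j-\frac12}\ge\max(2,\ln n).$$
Define
$$A=\begin{bmatrix}I&-I\\-I&I\end{bmatrix}+E,\qquad E=h^{-2}(I-ee^T-ss^T)+h^{-4}(I-ee^T).$$
Both $E$ and $A$ are Laplacians of weighted complete graphs. We have $As=h^{-4}s$, and $A\succeq h^{-2}I$ on the orthogonal complement of $e$ and $s$.

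FSAI uses only the entries of $A$ inside the band. So $H$ is also the FSAI preconditioner of $I+E$. Lemma 3.1 gives $0\le H\le(I+E)^{-1}$, and the last matrix is stochastic. Thus $H\preceq I$ and $\lambda_2(HA)\le h^{-4}$. By (3.1),
$$\kappa(HA)\ge h^4. \tag{5.1}$$

Let $Q$ be the $m\times m$ matrix with ones on the first subdiagonal and zeros elsewhere. Put
$$F_1=\sum_{j=1}^m\frac{Q^{j-1}}{j-\frac12},\qquad F_2=\sum_{j=1}^m\frac{(Q^T)^j}{j-\frac12},\qquad F=\begin{bmatrix}F_1\\F_2\end{bmatrix},\qquad X=I+FF^T.$$
Column $k$ of $F$ is supported in rows $k,\dots,m+k-1$. So $X$ is positive definite with $m-1$ subdiagonals. Cholesky factorization in reverse order gives $X=Z^TZ$ with the pattern of $Z$ contained in $S$.

The matrix $F_1-F_2$ has entries $1/(i-k+\frac12)$. It is a section of a Toeplitz operator whose symbol has modulus $\pi$, so its norm is at most $\pi$. Also $\|F\|^2\le2h^2$ and $\|E\|\le2h^{-2}$. Hence
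$$\lambda_n(XA)\le\|A\|+\|F^TAF\|\le3+\pi^2+4<17 .$$

Shifting $y$ by $j$ places in either direction changes it by at most $\sqrt{5j}$ in norm. Therefore, for $l=1,2$,
$$\|F_ly-hy\|\le\sum_{j=1}^m\frac{\sqrt{5j}}{j-\frac12}\le4\sqrt{5m}.$$
It follows that $\|Fy/\sqrt n-hs\|\le4\sqrt5<9$. For every $v\in\mathbb R^n$ we get $h|s^Tv|\le\|F^Tv\|+9\|v\|$, and so $h^2(s^Tv)^2\le82\,v^TXv$. With $A^+$ the Moore–Penrose inverse,
$$v^TA^+v\le h^4(s^Tv)^2+h^2\|v\|^2\le83\,h^2\,v^TXv .$$
Since $\lambda_2(XA)$ is the minimum of $v^TXv/v^TA^+v$ over non-zero $v\perp e$, we obtain $\kappa(XA)\le17\cdot83\,h^2=1411\,h^2$. Comparison with (5.1) completes the proof. ∎

The results of [3] also cover non-symmetric matrices. For these, the eigenvalue comparison in Corollary 4.4 has no analogue with a constant independent of $n$, even for a filled pattern with one off-diagonal position.

**Example 2.** Let $n\ge3$, $0<\varepsilon<1$ and $A=I-P$, where the non-zero entries of $P$ are
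$$P_{12}=1,\qquad P_{21}=1-\varepsilon,\qquad P_{2n}=\varepsilon,\qquad P_{j,j-1}=1\quad(j\ge3).$$
This is a singular irreducible M-matrix with unit diagonal, so Jacobi preconditioning leaves it unchanged. As $\varepsilon\to0$, its non-zero eigenvalues tend to $1$ and $2$.

Take the diagonal together with $(2,1)$ as the lower pattern, and its transpose as the upper pattern. The FSAI preconditioner is $H=U_GD^{-1}L_G=A[\{1,2\}]^{-1}\oplus I$. The stochastic matrix $I-HA$ sends $1$ and $2$ to $n$, and sends $j$ to $j-1$ for $j\ge3$. Its eigenvalues are zero and the $(n-1)$th roots of unity. So $HA$ has a non-zero eigenvalue of modulus $2\sin(\pi/(n-1))$ for every $\varepsilon$.
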